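# The Definitions of Benson and Geoffrion for Vector Maximization with Respect to Cones without a Compact Base

Claude

*Autonomous unpublished manuscript*

Benson proved that his definition of proper efficiency agrees with Geoffrion's when the domination cone $S$ is the nonnegative orthant of $\mathbf R^p$. The agreement persists for cones with a compact base, but it can fail for other cones. We prove two extensions for closed convex pointed cones in Banach spaces. First, we determine exactly the cones for which Benson's definition is equivalent, in every problem, to trade-off bounds along the extreme rays of $S$, one bound for each ray. Second, suppose that $S$ has the Radon–Nikodym property or is the orthant of $\ell^\infty$, and that the objective is Lipschitz on a bounded subset of $\mathbf R^n$. Then Benson's definition is equivalent to Geoffrion's, with its single bound, outside a set of outcomes of $n$-dimensional Hausdorff measure zero. The first equivalence holds for all cones with a bounded base if and only if the space has the Krein–Milman property. The second holds for all such cones if and only if the space has the Radon–Nikodym property.

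## 1. Introduction

Let $E$ be a real Banach space, let $S\ne\{0\}$ be a closed convex cone in $E$ with $S\cap(-S)=\{0\}$, and let $S^*\subseteq E^*$ be its dual cone. Given a nonempty set $X$ and a function $f\colon X\to E$, we study the problem

$$\text{maximize } f(x) \text{ with respect to } S, \text{ subject to } x\in X. \tag{P}$$

The elements of $f(X)$ are called *outcomes*.

DEFINITION 1.1. A point $\bar x\in X$ is *efficient* if $[f(X)-f(\bar x)]\cap S=\{0\}$.

Trade-offs refer to scalar criteria. By a *system of criteria* we mean a family $\{\ell_i\}_{i\in I}\subseteq S^*$, with $\|\ell_i\|\le1$, whose *loss function* $L(y)=\sup_i\max\{-\ell_i(y),0\}$ satisfies

$$L(y)\le \operatorname{dist}(y,S)\le cL(y)\qquad\forall y\in E \tag{1.1}$$

for some constant $c$. The coordinates form such a system for the orthants of $\mathbf R^p$ and $\ell^\infty(I)$. For any $S$, the unit vectors of $S^*$ form one, since the Hahn–Banach theorem gives

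$$\operatorname{dist}(y,S)=\max\{-h(y)\mid h\in S^*,\ \|h\|\le 1\}. \tag{1.2}$$

We fix any system of criteria and write $f_i=\ell_i\circ f$.

DEFINITION 1.2 (Geoffrion [9]). An efficient point $\bar x$ is *G-proper* if there is an $M>0$ such that, for every $x\in X$ and every $i\in I$, some $j\in I$ satisfies

$$f_i(x)-f_i(\bar x)\le M\,[f_j(\bar x)-f_j(x)]. \tag{1.3}$$

If the left side is not positive, one may take $j=i$. Otherwise (1.3) is the usual bound on the ratio of a gain to a loss. When the criteria are the unit vectors of $S^*$, this is Hartley's form [12] of the definition.

Benson [2, Theorem 3.2] showed that, for $S=\mathbf R^p_+$, Definition 1.2 is equivalent to a condition on the closed cone generated by $f(X)-S-f(\bar x)$. The equivalence is now known for all closed convex pointed cones in finite dimensions, and for cones with a compact base in normed spaces; see [5, 11, 13]. Huong [14] has proved it for approximate solutions in $\mathbf R^p$. However, in infinite dimensions a compact base excludes every cone with interior and the positive cone of every Banach lattice. Winkler [18] and Engau [8] have studied Geoffrion's definition for infinitely many criteria, and Engau has proposed letting $M$ depend on $i$. Ginchev, Guerraggio, and Rocca [10] have obtained trade-off characterizations for arbitrary cones, but for a notion of properness defined by the oriented distance.

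In this paper we extend Benson's theorem to cones without a compact base. Section 2 introduces trade-off bounds along a ray. Section 3 contains the two equivalence theorems. The first assumes nothing about $X$ or $f$, allows one bound for each extreme ray, and contains Benson's theorem. The second keeps Geoffrion's single bound and holds at almost every outcome of a Lipschitz problem on a bounded subset of $\mathbf R^n$, for Radon–Nikodym cones and for the orthant of $\ell^\infty$. Section 4 shows that the two equivalences characterize the Banach spaces with the Krein–Milman and the Radon–Nikodym property, respectively. Section 5 summarizes the results and their limits.

## 2. Trade-offs along a Ray

For a given $\bar x\in X$, put

$$Y=f(X)-f(\bar x),\qquad K=\operatorname{cl}\{\lambda y-s\mid \lambda\ge0,\ y\in Y,\ s\in S\}.$$

Since $0\in Y$, the set $K$ is the closure of the cone generated by $Y-S$. It need not be convex, but $K-S\subseteq K$.

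DEFINITION 2.1 (Benson [2]). An efficient point $\bar x$ is *B-proper* if $K\cap S=\{0\}$.

A nonzero $e\in S$ is an *extreme vector* if $e=a+b$ with $a,b\in S$ implies $a\in\mathbf R_+e$.

DEFINITION 2.2. Let $s\in S\setminus\{0\}$. An efficient point $\bar x$ has *bounded trade-offs along $s$* if there is an $M>0$ such that, for every $x\in X$, inequality (1.3) holds for some $i,j\in I$ with $\ell_i(s)\ge 1/M$. It is *raywise proper* if it has bounded trade-offs along every extreme vector of $S$.

The condition is preserved when $M$ increases, so it depends only on the ray through $s$.

For an orthant with the coordinate criteria, the extreme rays are generated by the coordinate vectors $e_k$, and $\ell_i(e_k)\ge1/M$ forces $i=k$. In $\ell^\infty$, raywise properness is therefore Engau's condition of one bound for each criterion. In $\mathbf R^p$ it is exactly Geoffrion's condition, since one may take the largest of the $p$ bounds.

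We now interpret the definitions geometrically.

LEMMA 2.3. *Let $\bar x$ be efficient.*

(a) *It is G-proper if and only if, for some $M>0$, $L(-y)\le ML(y)$ for all $y\in Y$. In that case it is B-proper.*

(b) *It has bounded trade-offs along $s\in S\setminus\{0\}$ if and only if $s\notin K$.*

*Proof.* Suppose that $p$ and $q$ are continuous and positively homogeneous, that $p$ is nondecreasing for the order given by $S$, and that $q$ is nonincreasing. Then

$$p\le q \text{ on } Y\quad\Longrightarrow\quad p\le q\text{ on } K, \tag{2.1}$$

because $p(\lambda y-s)\le\lambda p(y)\le\lambda q(y)\le q(\lambda y-s)$.

(a) Definition 1.2 clearly gives $L(-y)\le ML(y)$ on $Y$. Conversely, assume this inequality and let $\ell_i(y)>0$. Then $L(y)>0$, and any $j$ with $-\ell_j(y)\ge L(y)/2$ satisfies (1.3) with $2M$ in place of $M$.

By (2.1), the inequality extends to $K$. If $s\in K\cap S$, then $L(s)=0$, so $L(-s)=0$ and $s\in S\cap(-S)=\{0\}$. (For the orthant this implication is in [2, 4].)

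(b) Assume $\|s\|=1$ and put $I_M=\{i\mid \ell_i(s)\ge1/M\}$. If Definition 2.2 holds with $M$, then $I_M\neq\varnothing$ and $\inf_{i\in I_M}\ell_i(y)\le ML(y)$ on $Y$. By (2.1) this inequality holds on $K$. It fails at $s$, so $s\notin K$.

Now suppose that Definition 2.2 holds for no $M$. Since $s\notin -S$, the set $I_M$ is nonempty for all large $M$. For each such $M$ there is a $y\in Y$ with

$$\ell_i(y)>-M\ell_j(y)\qquad\forall i\in I_M,\ \forall j\in I.$$

Taking $j=i$ shows that $y\ne0$, so $L(y)>0$ by efficiency. The vector $z=y/[ML(y)]$ belongs to $K$. It satisfies $\ell_i(z)\ge1$ for $i\in I_M$, and $\ell_i(z)\ge-1/M$ for all $i$. Hence $L(z-s)\le2/M$. Since $z-S\subseteq K$, (1.1) gives $\operatorname{dist}(s,K)\le2c/M$. Letting $M\to\infty$, we obtain $s\in K$. ∎

By the lemma and (1.1), none of our notions of properness depends on the system of criteria chosen.

## 3. Equivalence Theorems

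For $s\in S$, let

$$\Phi(s)=S\cap\operatorname{cl}(\mathbf R_+s-S).$$

This is a closed convex cone containing $s$. It is also a face of $S$: if $a,b\in S$ and $a+b\in\Phi(s)$, then $a\in\Phi(s)$.

THEOREM 3.1. (a) *For every $S$, $X$ and $f$, an efficient point is B-proper if and only if it has bounded trade-offs along every nonzero vector of $S$.*

(b) *B-properness and raywise properness are equivalent for every $X$ and $f$ if and only if*

$$\Phi(s)\text{ contains an extreme vector of } S\text{ for every } s\in S\setminus\{0\}. \tag{3.1}$$

*Proof.* Part (a) follows from Lemma 2.3(b). In particular, B-proper points are always raywise proper.

Assume (3.1), and let $\bar x$ be efficient but not B-proper. Choose a nonzero $s\in K\cap S$. Since $K$ is a closed cone and $K-S\subseteq K$, we have $\Phi(s)\subseteq K$. Thus $K$ contains an extreme vector, and $\bar x$ is not raywise proper by Lemma 2.3(b).

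For the converse, suppose that $s\in S\setminus\{0\}$ and that $\Phi(s)$ contains no extreme vector. We construct a point which is raywise proper but not B-proper.

*Case 1.* $\Phi(s)\ne S$. Choose $u\in S\setminus\Phi(s)$, and let $X=[0,1]$, $f(x)=xs-x^2u$ and $\bar x=0$. If $f(x)\in S$ for some $x>0$, then $u\in s/x-S$, contrary to the choice of $u$. So $\bar x$ is efficient. Since $K\cap S\subseteq\Phi(s)$, it is raywise proper. However, $s=\lim_{x\downarrow0}f(x)/x\in K$.

*Case 2.* $\Phi(s)=S$. Then $S$ has no extreme vector, so every efficient point is raywise proper and $\dim E\ge2$. The set $S\setminus\{0\}$ is a nonempty, proper, relatively closed subset of the connected set $E\setminus\{0\}$, so it is not open. Choose $y_k\notin S$ converging to a nonzero vector of $S$. Let $f$ be the identity on $X=\{0,y_1,y_2,\dots\}$. Then $0$ is efficient but not B-proper. ∎

A *base* of $S$ is a set $B=\{s\in S\mid g(s)=1\}$, where $g\in E^*$ is positive on $S\setminus\{0\}$. A closed convex set has the *Krein–Milman property* if each of its nonempty closed bounded convex subsets has an extreme point.

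COROLLARY 3.2. *B-properness and raywise properness are equivalent for every $X$ and $f$ in each of the following cases:*

(i) *for every nonzero $s\in S$ there is an extreme vector $e$ with $s-e\in S$;*

(ii) *$S$ has a bounded base $B$ with the Krein–Milman property.*

*Proof.* In case (i), $e\in\Phi(s)$. In case (ii), $B\cap\Phi(s)$ is a nonempty closed face of $B$. It has an extreme point, which is extreme in $B$ and hence is an extreme vector of $S$. ∎

For $S=\mathbf R^p_+$, case (i) is Benson's theorem. It also covers the orthants of $c_0(I)$ and $\ell^p(I)$, $1\le p\le\infty$, and the cone of positive operators on a Hilbert space. Case (ii) covers every weakly compact base and every bounded base in a separable dual space [6].

We turn to Geoffrion's single bound. The cone $S$ has the *Radon–Nikodym property* if the following holds for each closed bounded convex $C\subseteq S$: whenever $\mu$ is a finite measure and $\nu$ is a vector measure with $\nu(A)\in\mu(A)C$ for all measurable $A$, then $\nu$ has a $C$-valued Bochner density with respect to $\mu$. Cones with a weakly compact base have this property. So do all closed convex cones in reflexive spaces and in separable dual spaces [6].

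We write $|A|$ for Lebesgue measure and $\mathcal H^n$ for $n$-dimensional Hausdorff measure in $E$. Two known facts will be used.

(F1) A Lipschitz map from a subset of $\mathbf R^n$ into $E$ has a Lipschitz extension to $\mathbf R^n$ [15].

(F2) Let $F\colon\mathbf R^n\to E$ be Lipschitz. The set of points $a$ such that $\|F(a+td)-F(a)\|=o(t)$ as $t\downarrow0$, for some $d\ne0$, has an $\mathcal H^n$-null image. This is the case of vanishing Jacobian in Kirchheim's area formula [16]; see also [1, Theorem 5.1].

A Lipschitz map into $E$ may be nowhere differentiable. The next lemma provides a substitute for the derivative. Its proof adapts the argument for metric differentiability in [1, 16]. Put

$$\Delta_t(a,d)=[F(a+td)-F(a)]/t .$$

LEMMA 3.3. *Let $F\colon\mathbf R^n\to E$ be Lipschitz and let $E_0\subseteq E$ be a separable subspace. Let $\Psi\subseteq E^*$ be nonempty, bounded and countable, and put $p(y)=\sup_{\psi\in\Psi}\psi(y)$. Then, for almost every $a$, all the functions $\psi\circ F$, $\psi\in\Psi$, are differentiable at $a$, and*

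$$\lim_{t\downarrow0}p(\Delta_t(a,d)-v)=\sup_{\psi\in\Psi}\,[\nabla(\psi\circ F)(a)\cdot d-\psi(v)] \tag{3.2}$$

*for all $d\in\mathbf R^n$ and all $v\in E_0$.*

*Proof.* The first assertion is Rademacher's theorem. Fix $d\ne0$ and $v$, and denote the right side of (3.2) by $q(a)$. This function is defined almost everywhere, and it is bounded and measurable. Considering one $\psi$ at a time shows that the lower limit on the left is at least $q(a)$.

By Fubini's theorem, for almost every $a$ we may integrate each $\nabla(\psi\circ F)\cdot d$ along the line $a+\mathbf Rd$. This gives

$$p(\Delta_t(a,d)-v)\le\frac1t\int_0^t q(a+rd)\,dr\qquad\forall t>0.$$

By Lebesgue's differentiation theorem on these lines, the right side tends to $q(a)$ for almost every $a$.

Thus, outside one null set, (3.2) holds for a countable dense set of pairs $(d,v)$. Both $p(\Delta_t(a,d)-v)$ and the right side of (3.2) are Lipschitz in $(d,v)$, uniformly in $t$. Hence it holds for all pairs. ∎

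THEOREM 3.4. *Assume that $S$ has the Radon–Nikodym property, or that $S$ is the nonnegative orthant of a space $\ell^\infty(\Gamma)$. Suppose that*

$$W\subseteq f(X)\subseteq W-S,$$

*where $W$ is a Lipschitz image of a bounded subset of $\mathbf R^n$, $n\ge1$. Then there is a set $Z\subseteq E$ with $\mathcal H^n(Z)=0$ such that, whenever $f(\bar x)\notin Z$, the point $\bar x$ is B-proper if and only if it is G-proper.*

If $X\subseteq\mathbf R^n$ is bounded and $f$ is Lipschitz, one may take $W=f(X)$. A smaller $W$ is useful when the efficient outcomes have lower dimension than $X$.

*Proof.* By Lemma 2.3(a), only the passage from B-proper to G-proper needs proof. By (F1), there are a compact $Q\subseteq\mathbf R^n$ and a $\kappa$-Lipschitz map $F\colon\mathbf R^n\to E$ with

$$W\subseteq F(Q)\subseteq\operatorname{cl}f(X).$$

Let $E_0$ be the closed span of the range of $F$, which is separable.

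(i) *The infinitesimal loss.* By separability and (1.2), there are countable subsets $\Psi_1$ and $\Psi_2$ of the unit ball of $E^*$, with $\Psi_2\subseteq-S^*$, such that

$$\|y\|=\sup_{\psi\in\Psi_1}\psi(y),\qquad \operatorname{dist}(y,S)=\sup_{\psi\in\Psi_2}\psi(y)\qquad\forall y\in E_0 .$$

In the case of $\ell^\infty(\Gamma)$, we choose $\Psi_1$ among the coordinate functionals and their negatives. On a Borel set $\Omega$ of full measure, Lemma 3.3 holds for both families. In particular, for $a\in\Omega$ the limits

$$N_a(d)=\lim_{t\downarrow0}\|\Delta_t(a,d)\|,\qquad D_a(d)=\lim_{t\downarrow0}\operatorname{dist}(\Delta_t(a,d),S)$$

exist. They are measurable in $a$ and Lipschitz in $d$.

Let $R$ be the set of those $a\in Q\cap\Omega$ which are density points of $Q$ and satisfy $N_a(d)>0$ for all $d\ne0$. Lipschitz maps carry null sets to $\mathcal H^n$-null sets, so (F2) gives $\mathcal H^n(F(Q\setminus R))=0$. Define the measurable set

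$$A=\{a\in R\mid D_a(d)=0\text{ for some unit vector } d\}.$$

(ii) *A direction of improvement.* We claim that for almost every $a\in A$ there are a unit vector $d$ and a nonzero $s\in S$ with

$$\lim_{t\downarrow0}\operatorname{dist}(\Delta_t(a,d)-s,\,S)=0. \tag{3.3}$$

*Case 1.* $S$ is the orthant of $\ell^\infty(\Gamma)$. Choose a unit vector $d$ with $D_a(d)=0$, so that the negative part of $\Delta_t(a,d)$ tends to zero in norm. Since $N_a(d)>0$, (3.2) shows that some coordinate of $\Delta_t(a,d)$, say the $k$th, has a limit $\alpha\ne0$. Necessarily $\alpha>0$, and (3.3) holds with $s=\alpha e_k$.

*Case 2.* $S$ has the Radon–Nikodym property. The minimizers of $D_a$ on the unit sphere admit a measurable selection [17, Theorem 14.37]. So there is a measurable field of unit vectors $d(a)$ on $A$ with $D_a(d(a))=0$.

For a smooth, compactly supported vector field $\phi$ on $\mathbf R^n$, put $T\phi=-\int F\operatorname{div}\phi\in E_0$. Integration by parts gives

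$$\psi(T\phi)=\int\nabla(\psi\circ F)\cdot\phi\qquad\forall\psi\in E^*. \tag{3.4}$$

Hence $\|T\phi\|\le\kappa\|\phi\|_{L^1}$. Therefore $T$ extends to an operator from $L^1(\mathbf R^n;\mathbf R^n)$ into $E_0$, with the same bound and with (3.4) preserved.

For measurable $C\subseteq A$, let $\nu(C)=T(1_C\,d)$. This is a vector measure, and $\|\nu(C)\|\le\kappa|C|$. For $\psi\in\Psi_2$, (3.2) gives $\nabla(\psi\circ F)(a)\cdot d(a)\le0$ on $A$, so $\psi(\nu(C))\le0$. By the choice of $\Psi_2$, we have $\nu(C)\in S$.

It follows that $\nu$ has a Bochner density $s(\cdot)$ with values in $S\cap E_0$. By (3.4), for almost every $a\in A$,

$$\psi(s(a))=\nabla(\psi\circ F)(a)\cdot d(a)\qquad\forall\psi\in\Psi_1 .$$

Now apply (3.2) with $\Psi=\Psi_1$ and $v=s(a)$. It shows that $\Delta_t(a,d(a))\to s(a)$ in norm. Also $\|s(a)\|=N_a(d(a))>0$. This proves the claim.

Let $A'$ be the null subset of $A$ where the claim fails, and put $Z=F(Q\setminus R)\cup F(A')$. Then $\mathcal H^n(Z)=0$.

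(iii) *The single bound.* Let $\bar x$ be B-proper, with $\bar y=f(\bar x)\notin Z$. Note that $F(Q)-\bar y\subseteq K$. We first show that

$$a\in Q\text{ and } F(a)=\bar y\quad\Longrightarrow\quad a\in R\setminus A. \tag{3.5}$$

Such an $a$ lies in $R\setminus A'$. Suppose $a\in A$, and take $d$ and $s$ as in (3.3). Since $a$ is a density point of $Q$, we have $\operatorname{dist}(a+td,Q)=o(t)$, and hence $\operatorname{dist}(\Delta_t(a,d),K)\to0$. Together with (3.3) and $K-S\subseteq K$, this gives $s\in K$, contrary to B-properness.

Next we show that, for some $M$,

$$\|y\|\le M\operatorname{dist}(y,S)\qquad\forall y\in F(Q)-\bar y. \tag{3.6}$$

Otherwise there are $a_k\in Q$ such that $y_k=F(a_k)-\bar y$ satisfies $\operatorname{dist}(y_k,S)<\|y_k\|/k$. We may assume $a_k\to a\in Q$. The limit of $y_k$ lies in $K\cap S$, so $F(a)=\bar y$. By (3.5), $a\in R\setminus A$.

Since $y_k\neq0$, we can write $a_k=a+t_kd_k$, where $t_k>0$, $t_k\to0$, and the $d_k$ are unit vectors. We may assume $d_k\to d$. Then

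$$\operatorname{dist}(\Delta_{t_k}(a,d),S)\le\kappa\|d_k-d\|+\operatorname{dist}(y_k/t_k,S)\le\kappa\|d_k-d\|+\kappa/k .$$

Thus $D_a(d)=0$ and $a\in A$. This contradiction proves (3.6).

By (1.1) and (3.6), $L(-y)\le\|y\|\le cML(y)$ on $W-\bar y$. The inequality $L(-y)\le cML(y)$ is preserved when an element of $S$ is subtracted from $y$, so it holds on $Y$. By Lemma 2.3(a), $\bar x$ is G-proper. ∎

When $W=f(X)$, inequality (3.6) says that $\bar y$ is even super efficient in the sense of Borwein and Zhuang [5].

The theorem also bears on weighted sums. Suppose that $h\in E^*$ is positive on $S\setminus\{0\}$ and that $\bar x$ maximizes $h\circ f$. Then $h\le0$ on $K$, so $\bar x$ is B-proper. Geoffrion [9] showed that such maximizers are G-proper for finitely many criteria, and Engau [8] showed that this can fail for infinitely many. Under the hypotheses of Theorem 3.4, the failures for all $h$ together lie in one null set of outcomes.

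The next example shows that, for $n=1$, the exceptional points may include any prescribed null subset of $[0,1)$.

EXAMPLE. Let $S$ be the orthant of $\ell^1$, with coordinate vectors $e_0,e_1,\dots$, and let $X=[0,1]$. Given a null set $Z_0\subseteq[0,1)$, choose open sets $\mathbf R=U_1\supseteq U_2\supseteq\cdots\supseteq Z_0$ with $|U_k|\to0$. Define

$$f(x)=\sum_{k\ge1}\bigl|[0,x]\cap(U_k\setminus U_{k+1})\bigr|\,(e_k-e_0/k).$$

Then $|x-x'|\le\|f(x)-f(x')\|\le2|x-x'|$, so both Corollary 3.2 and Theorem 3.4 apply. The functional $h(y)=y_0+\sum_{k\ge1}y_k/k$ is positive on $S\setminus\{0\}$ and vanishes on $f(X)$. Hence every point is B-proper.

Now let $\bar x\in Z_0$ and $m\ge1$. Choose $x\in(\bar x,1]$ with $[\bar x,x]\subseteq U_m$. For $y=f(x)-f(\bar x)$ we have

$$\operatorname{dist}(-y,S)=x-\bar x,\qquad\operatorname{dist}(y,S)\le(x-\bar x)/m .$$

By (1.1) and Lemma 2.3(a), no point of $Z_0$ is G-proper.

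## 4. Comparison of Hypotheses

We now show that the two geometric properties used above are necessary if the equivalences are to hold for all cones with a bounded base in a given space.

THEOREM 4.1. *The space $E$ has the Krein–Milman property if and only if B-properness and raywise properness are equivalent for every cone $S\subseteq E$ with a bounded base and every $X$ and $f$.*

*Proof.* One implication is Corollary 3.2(ii). For the other, let $C\subseteq E$ be nonempty, closed, bounded and convex, with no extreme point. By the Bishop–Phelps theorem, some nonzero $g\in E^*$ attains its maximum on $C$. The set of maximizers is a face of $C$, so it has no extreme point. Translate it to a set $B$ on which $g=1$. Then $S=\mathbf R_+B$ is a closed convex pointed cone with bounded base $B$ and with no extreme vector. By Theorem 3.1(b), the equivalence fails. ∎

THEOREM 4.2. *The space $E$ has the Radon–Nikodym property if and only if the conclusion of Theorem 3.4 holds for every cone $S\subseteq E$ with a bounded base and all $f$, $W$ and $n$ as in that theorem.*

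*More precisely, if $E$ lacks the property, there are a cone with a bounded base, a compact $X\subseteq\mathbf R$ of positive measure, and a bi-Lipschitz $f\colon X\to E$ such that every point of $X$ is B-proper and almost no point of $X$ is G-proper.*

*Proof.* By Theorem 3.4, it suffices to prove the last statement, since a bi-Lipschitz image of a set of positive measure has positive $\mathcal H^1$-measure.

(i) *The cone.* Since $E$ lacks the Radon–Nikodym property, some Lipschitz curve $\gamma\colon\mathbf R\to E$ is nondifferentiable on a set of positive measure [3, Theorem 5.21]. Choose $g\in E^*$ and $u\in E$ with $g(u)=1$. The real function $g\circ\gamma$ is differentiable almost everywhere. After subtracting $(g\circ\gamma)u$, we may therefore assume that $\gamma$ takes values in a separable closed subspace $V$ of $\ker g$.

By Kadec's theorem [7, Chapter II], $V$ has an equivalent locally uniformly rotund norm $\|\cdot\|_0$. This means that $z_k\to z$ whenever $\|z_k\|_0=\|z\|_0=1$ and $\|z_k+z\|_0\to2$. Let

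$$S=\{tu+z\mid z\in V,\ \|z\|_0\le t\}.$$

This cone is closed, convex and pointed, and $g$ defines a bounded base for it.

(ii) *The problem.* Apply Lemma 3.3 in $(V,\|\cdot\|_0)$, with a symmetric countable norming set $\Psi$ and with $d=\pm1$. For almost every $x$, the two-sided limit

$$\rho_x(v)=\lim_{t\to0}\bigl\|[\gamma(x+t)-\gamma(x)]/t-v\bigr\|_0$$

exists for all $v\in V$. If $\gamma$ is not differentiable at such an $x$, then

$$\rho_x(v)>0\qquad\forall v\in V. \tag{4.1}$$

Put $w(x)=\rho_x(0)$. By the theorems of Lusin and Egorov, there is a compact set $A$ of positive measure on which (4.1) holds, $w$ is continuous, and the limit defining $w$ is uniform. Since $\min_Aw>0$, there is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that

$$\|\gamma(x')-\gamma(x)\|_0\ge[1-\omega(\delta)]\,\delta\max_{A\cap[x,x']}w \tag{4.2}$$

whenever $x,x'\in A$ and $\delta=x'-x>0$.

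Let $\varepsilon_k=2^{-k-2}$ for $k\ge1$. By the density theorem, there is a closed interval $J$ whose length $p_0$ satisfies $\omega(p_0)<\varepsilon_1/2$ and $|A\cap J|>p_0/2$. Choose $p_0>p_1>p_2>\cdots$, tending to zero, with $\omega(p_{k-1})<\varepsilon_k/2$ for all $k\geq 1$. Put

$$U_k=\bigcup_{m\in\mathbf Z}(mp_k,\ mp_k+\varepsilon_kp_k),\qquad X=(A\cap J)\setminus\bigcup_{k\ge1}U_k .$$

In any interval of length $\delta\ge p_k$, the set $U_k$ has measure between $\varepsilon_k\delta/2$ and $2\varepsilon_k\delta$. Since $\sum_k2\varepsilon_k=1/2$, the compact set $X$ has positive measure. Define

$$\tau(x)=\int_{X\cap(-\infty,x]}w,\qquad f(x)=\tau(x)u+\gamma(x).$$

The map $f$ is Lipschitz, and (4.2) shows that it is bi-Lipschitz on $X$.

Let $x<x'$ belong to $X$, and choose $k$ with $p_k<\delta=x'-x\le p_{k-1}$. Then

$$|X\cap[x,x']|\le(1-\varepsilon_k/2)\delta<[1-\omega(\delta)]\delta .$$

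Comparison with (4.2) gives

$$|\tau(x')-\tau(x)|<\|\gamma(x')-\gamma(x)\|_0\qquad\text{for all distinct } x,x'\in X. \tag{4.3}$$

In particular, every point of $X$ is efficient.

(iii) *Almost no point is G-proper.* Almost every $x\in X$ satisfies $\tau'(x)=w(x)$ and is a limit of points $x'=x+\delta\in X$ with $\delta\downarrow0$. Both sides of (4.3) then equal $w(x)\delta+o(\delta)$. For $y=f(x')-f(x)$ it follows that

$$\operatorname{dist}(y,S)=o(\delta),\qquad\operatorname{dist}(-y,S)\ge g(y)/\|g\|=[w(x)\delta+o(\delta)]/\|g\| .$$

By (1.1) and Lemma 2.3(a), $x$ is not G-proper.

(iv) *Every point is B-proper.* Fix $\bar x\in X$, and suppose that $K\cap S$ contains a nonzero vector $s$. After scaling, $s=u+v$ with $v\in V$ and $\|v\|_0\le1$. Write

$$s=\lim(\lambda_ky_k-s_k),\qquad y_k=f(x_k)-f(\bar x),\quad\lambda_k\ge0,\quad s_k\in S.$$

We may assume $x_k\ne\bar x$, since a term with $y_k=0$ can be replaced by one with $\lambda_k=0$. We may also assume $x_k\to x^*\in X$.

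Let $z_k$ be the vector $\gamma(x_k)-\gamma(\bar x)$ normalized in $\|\cdot\|_0$. Choose $\phi_k\in V^*$ with $\phi_k\le\|\cdot\|_0$ and $\phi_k(z_k)=1$. The functionals $h_k(tu+z)=t-\phi_k(z)$ on $\mathbf Ru\oplus V$ are uniformly bounded in norm and nonnegative on $S$. By (4.3),

$$h_k(y_k)=\tau(x_k)-\tau(\bar x)-\|\gamma(x_k)-\gamma(\bar x)\|_0<0 .$$

Therefore

$$h_k(\lambda_ky_k-s_k)\le\lambda_kh_k(y_k)\le0\le h_k(s).$$

The difference of the outer terms tends to zero. Hence $\lambda_kh_k(y_k)\to0$ and $h_k(s)\to0$.

*Case 1.* $x^*\ne\bar x$. By (4.3), $h_k(y_k)$ has a negative limit, so $\lambda_k\to0$. Since the $y_k$ are bounded, $s\in-S$. This contradicts pointedness.

*Case 2.* $x^*=\bar x$. From $h_k(s)\to0$ we get $\phi_k(v)\to1$. Hence $\|v\|_0=1$ and $\|z_k+v\|_0\to2$, so $z_k\to v$. Along a subsequence lying on one side of $\bar x$, the quotients $[\gamma(x_k)-\gamma(\bar x)]/(x_k-\bar x)$ then converge to $w(\bar x)v$ or to $-w(\bar x)v$. This contradicts (4.1).

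Thus $K\cap S=\{0\}$. ∎

For an individual cone, neither of the two equivalences implies the other. The positive cone of $L^2[0,1]$ is covered by Theorem 3.4, but it has no extreme vector and so violates (3.1). The cone constructed in Theorem 4.2 violates the conclusion of Theorem 3.4, but it is covered by Corollary 3.2(i). Indeed, its base is a strictly convex ball, each point of which is a convex combination of two extreme points.

## 5. Conclusion

Benson's theorem extends beyond compact bases in two ways. With one trade-off bound for each extreme ray, it holds for all problems exactly when the cone satisfies (3.1). With Geoffrion's single bound, it holds at $\mathcal H^n$-almost every outcome of a Lipschitz problem on a bounded subset of $\mathbf R^n$, provided that the cone has the Radon–Nikodym property or is the orthant of $\ell^\infty(\Gamma)$. Neither result requires concavity of $f$ or convexity of $X$, and the example shows that the exceptional set in the second cannot be removed.

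When required for all cones with a bounded base, the two equivalences characterize the Krein–Milman and the Radon–Nikodym property of the space. For an individual cone the Radon–Nikodym property is not necessary for the second equivalence, as the orthant of $\ell^\infty$ shows. We have not determined all the individual cones for which that equivalence holds.
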